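# Linear Bellman errors and efficient offline policy optimization under feature-dynamics coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear offline reinforcement learning (RL), efficient pessimistic algorithms enjoy guarantees of the form
$$
J(\pi)-J(\hat\pi)\le \tilde O\big(\sqrt{C^\pi d/n}\big),
$$
where $C^\pi$ measures how well the data covers the single comparator $\pi$. For arbitrary data distributions, such guarantees have relied on Bellman completeness. Without completeness, the error of LSTDQ is governed by *feature-dynamics coverage*. This parameter comes from a dynamical system that changes with the policy and need not be a Markov chain, so the usual analysis of optimization breaks down.

We prove a structure theorem that removes the obstacle. If the greedy policies of linear functions have linear action values, and optimal actions are unique, then **all Bellman errors lie in one $d$-dimensional space**. Conversely, this property implies realizability. Bellman completeness is the case where the space equals the span of the features. As a consequence, a polynomial-time algorithm attains the guarantee above with $C^\pi$ equal to feature-dynamics coverage, from arbitrary i.i.d. transitions.

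A second argument shows that the same algorithm tolerates ties and misspecification when all optimal policies are covered. If ties are allowed and only one optimal policy is covered, the problem is hard assuming learning parity with noise (LPN).

## 1 Introduction

A coverage parameter has two jobs in offline RL. It should say which policies can be evaluated from the data, and a learner should be able to compete efficiently with each of them. Under Bellman completeness, standard linear coverage does both (Zanette et al., 2021; Golowich and Moitra, 2024).

Amortila, Huang, Krishnamurthy and Jiang (2026) address the first job under realizability alone. They bound the error of LSTDQ by the feature-dynamics coverage $C^\pi_\phi$, which measures error propagation in a compression of the true dynamics. Using this parameter for optimization meets three obstacles.

1. **Each policy has its own geometry.** The value $C_\phi^\pi$ is defined through the LSTDQ matrix of $\pi$. An algorithm evaluates other policies, whose matrices appear unrelated to it.
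2. **Compressed occupancies are signed.** Actor-critic analyses average a one-sided regret bound over the comparator's states. The compressed dynamics can give states negative mass, which reverses the inequality.
3. **Direct search is nonconvex.** Maximizing a lower confidence bound over policies avoids the first two problems, but does not give an efficient algorithm.

We overcome these under the assumption natural to least-squares policy iteration (Lagoudakis and Parr, 2003): policies that are greedy for a linear function have linear action values. This follows both from linear Bellman completeness and from all-policy realizability.

Theorem 1 shows that, without ties, the assumption is *equivalent* to the Bellman errors being linear in a second, unknown, $d$-dimensional feature map. Feature-dynamics coverage is then one fixed quadratic form applied to the *true* occupancy. Theorem 2 turns this into a polynomial-time single-policy guarantee. Theorem 3 handles ties and misspecification by working directly with signed occupancies. Section 5 shows that arbitrary ties make the single-policy guarantee computationally hard, and that realizability of $Q^\star$ alone makes it impossible.

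## 2 Preliminaries

**Markov decision process (MDP).** The MDP has finite but arbitrarily large spaces $\mathcal S,\mathcal A$, kernel $P$, discount $\gamma\in[0,1)$, and a known initial state $s_0$. Rewards lie in $[-1,1]$ and have mean $R$. Write $f(s,\pi)=\mathbb E_{a\sim\pi(s)}f(s,a)$ and $P^\pi f=Pf(\cdot,\pi)$. The Bellman operators are
$$
\mathcal T^\pi f=R+\gamma P^\pi f,\qquad \mathcal Tf=R+\gamma P\max_af(\cdot,a).
$$
Let $J(\pi)=Q^\pi(s_0,\pi)$ and $J^\star=\max_\pi J(\pi)$. An *optimal* policy is optimal at every state. The normalized discounted occupancy of $\pi$ is $\mu^\pi$, with state marginal $\rho^\pi$.

**Features and data.** The map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ has linearly independent coordinates and satisfies $\|\phi\|\le1$. Let $f_\theta=\phi^\top\theta$ and $\mathcal F=\{f_\theta:\theta\in\mathbb R^d\}$. The learner receives $n$ i.i.d. transitions $(s_i,a_i,r_i,s_i')$, with $(s_i,a_i)$ drawn from an arbitrary unknown distribution $\mu^D$.

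**Greedy policies.** Call $\theta$ *regular* if, at every state, all maximizers of $f_\theta(s,\cdot)$ have the same feature vector. Almost every $\theta$ is regular. Let $g_\theta$ choose the first maximizer, and set
$$
\Pi_{\rm gr}=\{g_\theta:\theta\text{ regular}\},\qquad \Pi=\operatorname{conv}\Pi_{\rm gr}.
$$
A policy in $\Pi$ draws a fresh greedy policy at every step. By density of the regular parameters, every $f\in\mathcal F$ has a greedy policy in $\Pi_{\rm gr}$.

**Assumption 1 (Greedy realizability).** $Q^g\in\mathcal F$ for every $g\in\Pi_{\rm gr}$.

**Assumption 2 (No ties).** At each state, all optimal actions have the same feature vector.

Assumption 2 requires no quantitative gap, and it allows states at which there is no choice.

**Mathematical notation.** For a signed measure $m$, write $m[f]=\sum_xm(x)f(x)$. We use $\Sigma^+$ for the pseudoinverse, and $\lesssim$ hides absolute constants.

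### 2.1 Feature-dynamics coverage

Let $\Sigma=\mathbb E_{\mu^D}[\phi\phi^\top]$, and let $\lambda$ be its smallest nonzero eigenvalue. With $A^\pi=\mathbb E_{\mu^D}[\phi(\phi-\gamma P^\pi\phi)^\top]$, define
$$
C_\phi^\pi=\min\big\{u^\top\Sigma u:\ (A^\pi)^\top u=(1-\gamma)\phi(s_0,\pi)\big\},\tag{1}
$$
where $\min\emptyset=\infty$. For invertible $A^\pi$ this is the parameter of Amortila et al. (2026), written in their importance-weight form.

## 3 Related Works

**Pessimism with completeness.** Efficient single-policy guarantees are known for linear MDPs and for classes closed under Bellman operators (Jin et al., 2021; Xie et al., 2021; Zanette et al., 2021; Golowich and Moitra, 2024). Our algorithm uses existing components: the pessimistic actor-critic scheme of Zanette et al., the Gaussian-perturbed actor of Golowich and Moitra, and an LSTDQ constraint as in Zanette and Wainwright (2022). The contribution is the structure theorem and the analysis.

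**Offline RL without completeness.** Ordinary coverage is insufficient for arbitrary data, even under all-policy realizability (Wang et al., 2021; Foster et al., 2022). Positive results use more refined coefficients (Jiang and Huang, 2020; Zanette, 2023; Li and Jiang, 2026).

The closest work is Zanette and Wainwright (2022). They obtain a single-policy guarantee by searching over policies. They also analyze an efficient actor-critic without completeness. In our notation, and up to regularization and dimension factors, its coefficient is
$$
\sup_{\pi'}\ \min\big\{u^\top\Sigma u:\ (A^{\pi'})^\top u=\mathbb E_{\mu^\pi}[\phi-\gamma P^{\pi'}\phi]\big\}.\tag{2}
$$
This involves every policy $\pi'$ that the actor might play. Parameter (1) is the single term $\pi'=\pi$.

**All-policy realizability.** Weisz et al. (2023) show that a finite-horizon MDP in which every policy has linear values becomes a linear MDP once states with nearly equivalent actions are skipped. Tkachuk et al. (2024) use this for offline learning from complete trajectories, and Zheng (2026) gives a polynomial-time method from trajectories. We share with Weisz et al. the idea of extracting structure from the value difference of two policies. Our Theorem 1 needs only stationary greedy policies, and our algorithm needs only single transitions.

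## 4 Finite-sample Analysis of Policy Optimization

For a policy $\pi$, define
$$
\mathcal E^\pi=(I-\gamma P^\pi)\mathcal F.
$$
This space has dimension $d$, and $Q^\pi\in\mathcal F$ exactly when $R\in\mathcal E^\pi$. In that case, $\mathcal E^\pi$ is the set of errors $f-\mathcal T^\pi f$ with $f\in\mathcal F$. Assumption 1 thus says only that many $d$-dimensional spaces share one vector.

**Special case of two neighboring policies.** Move $\theta$ across one face between the regions of two greedy policies. All switching states then have parallel feature differences, so the two operators $I-\gamma P^\pi$ differ on $\mathcal F$ by a map of rank at most one. If the switch is a strict improvement, realizability puts the range of that map inside the error spaces, and the two spaces coincide. Improving switches lead from any greedy policy to an optimal one. This gives our first result (see Appendix A for the proof).

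**Theorem 1 (Linear Bellman errors).** *Consider the following statements.*

1. *Assumption 1 holds.*
2. *The errors $\{f-\mathcal Tf:f\in\mathcal F\}$ lie in a linear space $\mathcal E$ of dimension $d$.*
3. *There is a space $\mathcal E\ni R$ such that $\mathcal E^\pi=\mathcal E$ for all $\pi\in\Pi$.*

*Statements 2 and 3 are equivalent, with the same $\mathcal E$, and imply statement 1. Under Assumption 2, all three are equivalent.*

When statements 2 and 3 hold, we say that $\mathcal F$ has *linear Bellman errors*. Let $\psi:\mathcal S\times\mathcal A\to\mathbb R^d$ list a basis of $\mathcal E$. The learner does not know $\psi$. Put $M=\mathbb E_{\mu^D}[\phi\psi^\top]$, and for any policy define
$$
C_\psi^\pi=\min\big\{u^\top\Sigma u:\ M^\top u=\mathbb E_{\mu^\pi}[\psi]\big\}.\tag{3}
$$

**Corollary 1.** *If $\mathcal F$ has linear Bellman errors, then $C_\phi^\pi=C_\psi^\pi$ and $\operatorname{rank}A^\pi=\operatorname{rank}M$ for all $\pi\in\Pi$.*

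So feature-dynamics coverage is a convex function of the true occupancy. Moreover, the LSTDQ matrix is invertible either for every policy in $\Pi$ or for none.

**The algorithm.** The algorithm takes a norm bound and a misspecification level as inputs.

**Assumption 3 (Norm bound and misspecification).** There are known $B\ge1$ and $\zeta\ge0$ such that each $\pi\in\Pi$ admits $\theta$ with $\|\theta\|\le B$ and $\|f_\theta-Q^\pi\|_\infty\le\zeta$.

With linear Bellman errors, this holds for $\zeta=0$ and merely fixes a scale. For $\omega\in\mathbb R^d$, let $\pi_\omega=\mathbb E[g_{\omega+\xi}]\in\Pi$, where $\xi\sim N(0,I_d)$. For a sufficiently large absolute constant $c_0$, set
$$
\iota=d\log(en)+\log(1/\delta),\quad \varepsilon_n=c_0B\sqrt{\iota/n},\quad \beta=3(\varepsilon_n+\zeta),\quad \eta=\frac1{B\sqrt n}.
$$
Write $\phi_i=\phi(s_i,a_i)$ and $\widehat\Sigma=\frac1n\sum_i\phi_i\phi_i^\top$. Starting from $\omega_1=0$, repeat for $k=1,\dots,n$:

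1. Set $\pi_k=\pi_{\omega_k}$. At $s\in\{s_0,s_1',\dots,s_n'\}$, estimate $\phi(s,\pi_k)$ by an average $\hat\phi_k(s)$ over $\lceil c_0n\log(en/\delta)\rceil$ fresh draws of $\xi$.
2. Let $\theta_k$ minimize $\hat\phi_k(s_0)^\top\theta$ subject to
$$
\|\theta\|\le B,\qquad \Big\|\frac1n\sum_i\phi_i\big(\phi_i^\top\theta-r_i-\gamma\hat\phi_k(s_i')^\top\theta\big)\Big\|_{\widehat\Sigma^+}\le\beta .
$$
Take $\theta_k=0$ if the program is infeasible.
3. Set $\omega_{k+1}=\omega_k+\eta\theta_k$.

The output $\hat\pi$ is the iterate with the largest value of $\hat\phi_k(s_0)^\top\theta_k$.

The algorithm solves $n$ convex programs, each with two quadratic constraints, and makes polynomially many maximizations over actions. We treat the programs as solved exactly. Tolerances of order $B/n$ affect only constants.

**Theorem 2 (Single-policy bound).** *Suppose $\mathcal F$ has linear Bellman errors, as it does under Assumptions 1 and 2. Let Assumption 3 hold with $\zeta=0$, and let $n\ge c_0\iota/\lambda$. With probability at least $1-\delta$, for all $\pi\in\Pi$,*
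$$
J(\pi)-J(\hat\pi)\lesssim\frac{B\big(1+\sqrt{C_\phi^\pi}\big)}{1-\gamma}\sqrt{\frac{d\log(en)+\log(1/\delta)}{n}}.
$$
*The class $\Pi$ contains an optimal policy. The same bound holds for every policy outside $\Pi$, with $C_\psi^\pi$ in place of $C_\phi^\pi$.*

The next theorem needs neither Assumption 2 nor linear Bellman errors. Define:

- $C_\star$, the largest $C_\phi^\pi$ among deterministic optimal policies;
- $C_\epsilon=\sup\{C_\phi^\pi:\pi\in\Pi,\ J(\pi)\ge J^\star-\epsilon\}$;
- $\Delta$, the smallest nonzero value of $V^\star(s)-Q^\star(s,a)$. If there is none, every policy is optimal.

**Theorem 3 (Ties and misspecification).** *Let Assumption 3 hold and $n\ge c_0\iota/\lambda$. With probability at least $1-\delta$,*
$$
J^\star-J(\hat\pi)\lesssim\frac{B(1+\sqrt{C_\star})}{1-\gamma}\left(\sqrt{\frac\iota n}+\frac{\zeta}{(1-\gamma)\Delta}\right),\tag{4}
$$
*and, for every $\epsilon>0$,*
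$$
J^\star-J(\hat\pi)\lesssim\epsilon+\frac{B(1+\sqrt{C_\epsilon})}{1-\gamma}\left(\sqrt{\frac\iota n}+\frac{\zeta}{(1-\gamma)\epsilon}\right).\tag{5}
$$

When $\zeta=0$, the gap disappears from (4). Under Assumption 2, $C_\star$ is the coverage of a single policy. Both theorems are proved in Appendix B.

**Handling signed occupancies.** The usual actor potential can be very negative under a signed measure. To control it, the proof of Theorem 3 continues the run beyond its last step, using accurate critics. The comparator is then chosen from the end of this imagined continuation. The potential is small at that endpoint, state by state. During the continuation it cannot increase, up to misspecification, because the signed measure computes differences of realizable returns correctly. It therefore cannot have been very negative when the real run stopped.

**Coverage parameter and rate.** Under Bellman completeness we may take $\psi=\phi$. For invertible $\Sigma$, (3) is then the standard coverage $\|\mathbb E_{\mu^\pi}\phi\|_{\Sigma^{-1}}^2$, and Theorem 2 recovers the familiar dependence on coverage, $d$ and $n$. No bound or burn-in condition above depends on $\sigma_{\min}(A^\pi)$.

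## 5 Understanding the Assumptions

### 5.1 Linear Bellman errors beyond completeness

**Occasional decisions.** Suppose choices occur only at states $y_1,\dots,y_m$, with arbitrary dynamics in between. As features, take the expected discounted reward until the next decision state and the discounted probabilities of reaching each $y_j$ first. Every $Q^\pi$ is linear in these features, and the Bellman errors lie in
$$
\operatorname{span}\{R,\ P(y_1\mid\cdot),\dots,P(y_m\mid\cdot)\}.
$$
This space is generally different from $\mathcal F$.

**An uncontrolled component.** Run a Bellman-complete MDP alongside any Markov reward process with a linearly realizable value function. Average the rewards and concatenate the features. Greedy policies ignore the second component, so Assumption 1 holds. Completeness and all-policy realizability can both fail.

**Bellman rank.** With linear Bellman errors, $\mathbb E_\nu[f-\mathcal Tf]$ is linear in $\mathbb E_\nu\psi$ for every distribution $\nu$. Assumptions 1 and 2 therefore imply that the matrix of average Bellman errors has rank at most $d$. This is the state-action form of the low Bellman rank condition of Jiang et al. (2017).

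### 5.2 The role of tiesTies can break Theorem 1. Let $\gamma>0$, and let the two actions at $s_0$ have features $e_1,e_2$. Both lead to a state whose actions have features $\pm e_3$, give zero reward and terminate. The data is uniform over the actions at a copy of $s_0$ that has the same features and rewards but terminates immediately.

All policies are realizable, and $C_\phi^\pi\le2$ for each of them. However, $(I-\gamma P^{\pi'})f_{e_3}$ vanishes on the data, while its value at $s_0$ depends on $\pi'$. Hence $\mathcal E^{\pi'}$ varies with $\pi'$, and coefficient (2) is infinite for every comparator. Theorem 3 still applies.

Here a redundant feature separates two actions that always have the same value. When all of $\Pi$ is realizable, this is the only obstruction. Call two actions at a state *equivalent* if they have the same value under $Q^\pi$ for every $\pi\in\Pi$.

**Proposition 1.** *Suppose $Q^\pi\in\mathcal F$ for all $\pi\in\Pi$. Let $\mathcal F_0$ consist of the functions in $\mathcal F$ that agree on equivalent actions. Then $(I-\gamma P^\pi)\mathcal F_0$ does not depend on $\pi\in\Pi$. In particular, if equivalent actions have equal features, then $\mathcal F$ has linear Bellman errors.*

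In this setting, Theorem 2 therefore needs no assumption on ties when $\mathcal F$ is spanned by the functions $Q^\pi$, $\pi\in\Pi$. With redundant features, ties become a computational barrier.

We use the decisional LPN assumption in the following form. Let $\sigma\in\{0,1\}^k$ be a uniform secret. A sample is a uniform $z\in\{0,1\}^k$ together with $y\in\{\pm1\}$ satisfying $\mathbb E[y\mid z]=\frac34(-1)^{\sigma^\top z}$. The assumption is that no polynomial-time algorithm distinguishes such samples from uniform ones with advantage $1/4$.

**Theorem 4 (Hardness with ties).** *Consider instances with two actions, $\gamma=1/2$ and $\lambda\ge1/(18d)$. Suppose every policy is realizable with parameter norm at most $3$, and some optimal $\pi\in\Pi$ has $C_\phi^\pi\le2d$. Assuming LPN, no algorithm returns an $\epsilon$-optimal policy with probability $2/3$ on all such instances in time $\operatorname{poly}(d,1/\epsilon)$. The time includes executing the returned policy at $s_0$.*

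Thus the worst optimal policy in (4) cannot be replaced by the best optimal policy in $\Pi$.

### 5.3 Realizability of the comparator alone

Evaluation requires only the target's value function to be realizable. Optimization requires more. Liu et al. (2026) prove a related negative result for general function classes, and in our setting one feature suffices.

**Proposition 2.** *There are two MDPs with $d=1$ and identical data laws, each satisfying $Q^\star\in\mathcal F$, Assumption 2 and $C_\phi^{\pi^\star}\le4$. For any sample size, every algorithm has expected suboptimality at least $1/2$ in one of them.*

The results of this section are proved in Appendix C.

## 6 Conclusion and Discussion

Without ties, realizability of greedy policies forces a single $d$-dimensional space of Bellman errors. This makes feature-dynamics coverage a function of the true occupancy and allows efficient optimization against every covered policy. With ties, covering all optimal policies is enough, while covering only one is computationally insufficient under LPN.

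Two limitations remain. Theorem 1 and the guarantee against suboptimal comparators require exact realizability. We also have not shown that the dependence on $B$, the horizon or $\zeta$ is optimal.

## References

- Abernethy, Lee, Sinha and Tewari (2014). Online linear optimization via smoothing. COLT.
- Amortila, Huang, Krishnamurthy and Jiang (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Foster, Krishnamurthy, Simchi-Levi and Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. COLT.
- Golowich and Moitra (2024). The role of inherent Bellman error in offline reinforcement learning with linear function approximation. RLC.
- Jiang and Huang (2020). Minimax value interval for off-policy evaluation and policy optimization. NeurIPS.
- Jiang, Krishnamurthy, Agarwal, Langford and Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. ICML.
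- Jin, Yang and Wang (2021). Is pessimism provably efficient for offline RL? ICML.
- Lagoudakis and Parr (2003). Least-squares policy iteration. JMLR.
- Li and Jiang (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
- Liu, Snyder and Wei (2026). On the complexity of offline reinforcement learning with Q\*-approximation and partial coverage. arXiv:2602.12107.
- Tkachuk, Weisz and Szepesvári (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. NeurIPS.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics.
- Wang, Foster and Kakade (2021). What are the statistical limits of offline RL with linear function approximation? ICLR.
- Weisz, György and Szepesvári (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. NeurIPS.
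- Xie, Cheng, Jiang, Mineiro and Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. NeurIPS.
- Zanette (2023). When is realizability sufficient for off-policy reinforcement learning? ICML.
- Zanette and Wainwright (2022). Bellman residual orthogonalization for offline reinforcement learning. NeurIPS.
- Zanette, Wainwright and Brunskill (2021). Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS.
- Zheng (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.

## A Proofs of the Structural Results in Section 4

**Lemma 1.** *Under Assumption 1, every $g\in\Pi_{\rm gr}$ satisfies $\mathcal E^g=\mathcal E^{g^\star}$ for some optimal $g^\star\in\Pi_{\rm gr}$.*

**Proof.** Write $Q^g=f_{\theta^g}$, and consider the cone
$$
K_g=\{\theta:\ f_\theta(s,g)\ge f_\theta(s,a)\text{ for all }s,a\}.
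$$
It is polyhedral. It has nonempty interior because it contains a neighborhood of a regular parameter defining $g$. If $\theta^g\in K_g$, then $g$ is greedy for its own action values and is optimal.

Otherwise, some facet of $K_g$ has an outward normal $v$ with $v^\top\theta^g>0$. Choose $\theta_0$ in this facet so that every difference $\phi(s,a)-\phi(s,a')$ orthogonal to $\theta_0$ is a multiple of $v$. This excludes only finitely many lower-dimensional subsets of the facet.

For small $t>0$, the vector $\theta_0+tv$ is regular, and its greedy policy $g'$ is also greedy for $f_{\theta_0}$. Since $g$ is greedy for $f_{\theta_0}$ too, there is a function $c$ with
$$
\phi(s,g')-\phi(s,g)=c(s)\,v\quad\text{for all }s.\tag{6}
$$
We have $c\ge0$ because $g'$ is greedy at $\theta_0+tv$. We have $c\not\equiv0$ because $\theta_0+tv\notin K_g$.

Put $h=\gamma Pc$. By (6), for every $\theta$,
$$
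(I-\gamma P^{g'})f_\theta=(I-\gamma P^g)f_\theta-(v^\top\theta)h.\tag{7}
$$
Taking $\theta=\theta^g$ gives $R-(v^\top\theta^g)h\in\mathcal E^{g'}$. Realizability of $g'$ gives $R\in\mathcal E^{g'}$. Since $v^\top\theta^g\ne0$, it follows that $h\in\mathcal E^{g'}$. Now (7) gives $\mathcal E^g\subseteq\mathcal E^{g'}$. Both spaces have dimension $d$, so they are equal.

Finally, $Q^g(s,g')-Q^g(s,g)=c(s)v^\top\theta^g$ is nonnegative everywhere and positive somewhere. Hence $V^{g'}\ge V^g$ and $V^{g'}\ne V^g$. Repeating the step never revisits a policy, so it ends at an optimal one. ∎

**Proof of Theorem 1.** First suppose that all $g\in\Pi_{\rm gr}$ share a space $\mathcal E$. Since $(I-\gamma P^\pi)f$ is affine in $\pi$, we have $\mathcal E^\pi\subseteq\mathcal E$ for $\pi\in\Pi$, with equality by dimension. So statement 3 only needs to be checked on $\Pi_{\rm gr}$.

*3 implies 1 and 2.* Statement 1 follows from $R\in\mathcal E^g$. Given $f\in\mathcal F$, choose $g\in\Pi_{\rm gr}$ greedy for $f$. Then $f-\mathcal Tf=(I-\gamma P^g)f-R\in\mathcal E$.

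*2 implies 3.* Taking $f=0$ gives $R\in\mathcal E$. For $\theta\in K_g$,
$$
(I-\gamma P^g)f_\theta=f_\theta-\mathcal Tf_\theta+R\in\mathcal E.
$$
The cone $K_g$ spans $\mathbb R^d$. Thus $\mathcal E^g\subseteq\mathcal E$, again with equality by dimension.

*1 implies 3 under Assumption 2.* All optimal policies have the same $\phi(s,\pi)$ at every state, so they have the same $\mathcal E^\pi$. By Lemma 1, all greedy policies share this space. It contains $R$ by Assumption 1. ∎

**Proof of Corollary 1.** For $\pi\in\Pi$, the coordinates of $\phi-\gamma P^\pi\phi$ form a basis of $\mathcal E$. Hence $\phi-\gamma P^\pi\phi=N_\pi\psi$ for an invertible matrix $N_\pi$. It follows that $(A^\pi)^\top=N_\pi M^\top$, and
$$
(1-\gamma)\phi(s_0,\pi)=\mathbb E_{\mu^\pi}[\phi-\gamma P^\pi\phi]=N_\pi\mathbb E_{\mu^\pi}[\psi].
$$
The ranks therefore agree, and the constraints in (1) and (3) are equivalent. ∎

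## B Proofs of the Finite-sample Results in Section 4

Throughout, $f_k=f_{\theta_k}$. Note that $\|\omega_k\|\le\sqrt n$ for $k\le n+1$, and that the burn-in condition implies $n\ge d$.

### B.1 The actor and the critic

We use the standard Gaussian smoothing potential (Abernethy et al., 2014):
$$
U_\omega(s)=\mathbb E\max_af_{\omega+\xi}(s,a),\qquad D_\omega^\pi(s)=U_\omega(s)-f_\omega(s,\pi).
$$

**Lemma 2.** *The map $\omega\mapsto\phi(s,\pi_\omega)$ is $1$-Lipschitz. For every policy $\pi$ and step $t>0$,*
$$
\Big|D_\omega^\pi(s)-D_{\omega+t\theta}^\pi(s)-t\big(f_\theta(s,\pi)-f_\theta(s,\pi_\omega)\big)\Big|\le t^2\|\theta\|^2/2.\tag{8}
$$
*Also, $0\le D_\omega^\pi\le\sqrt d+2\|\omega\|$. If $\pi=\pi_\omega$ or $\pi$ is greedy for $f_\omega$, then $D_\omega^\pi\le\sqrt d$.*

**Proof.** The gradient of $U_\omega(s)$ is $\phi(s,\pi_\omega)$. Differentiating the Gaussian density shows that its Hessian is $\mathbb E[\phi(s,g_{\omega+\xi})\xi^\top]$. This matrix has operator norm at most $\sup_{\|x\|=1}\mathbb E|x^\top\xi|\le1$, which proves the Lipschitz claim and (8). The remaining claims follow from
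$$
\max_af_\omega(s,a)\le U_\omega(s)\le f_\omega(s,\pi_\omega)+\mathbb E\|\xi\|.\qquad∎
$$

**Lemma 3.** *Under Assumption 3 and $n\ge c_0\iota/\lambda$, with probability at least $1-\delta$, for every $k$,*
$$
\big\|\mathbb E_{\mu^D}[\phi\,(f_k-\mathcal T^{\pi_k}f_k)]\big\|_{\Sigma^+}\le3\beta,\qquad f_k(s_0,\pi_k)\le J(\hat\pi)+\beta.\tag{9}
$$

**Proof.** Define
$$
\ell(\theta,\omega)=\mathbb E\big[\phi(s,a)\big(f_\theta(s,a)-r-\gamma f_\theta(s',\pi_\omega)\big)\big],
$$
and let $\hat\ell$ be its empirical version. Both lie in the range of $\Sigma$. The whitened feature $\tilde\phi=(\Sigma^+)^{1/2}\phi$ has norm at most $\lambda^{-1/2}$, and $\mathbb E(x^\top\tilde\phi)^2\le1$ for unit $x$. We use three events, each of probability at least $1-\delta/3$.

*Uniform concentration.* For $\|\theta\|\le B$, the temporal-difference error has magnitude at most $3B$. Fix $\theta$, $\omega$ and a unit vector $x$. Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
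$$
\big|x^\top(\Sigma^+)^{1/2}(\hat\ell-\ell)\big|\lesssim B\sqrt{t/n}+Bt/(n\sqrt\lambda).
$$
Take a union bound over a $1/2$-net for $x$, a $B/n$-net for $\|\theta\|\le B$, and a $1/n$-net for $\|\omega\|\le\sqrt n$. It suffices to take $t$ of order $\iota$, and the burn-in condition absorbs the second term. By Lemma 2, rounding $(\theta,\omega)$ changes the temporal-difference error by at most $3B/n$. It thus changes each whitened vector by at most $3B/\sqrt n$. We conclude that $\|\hat\ell-\ell\|_{\Sigma^+}\le\varepsilon_n$ uniformly.

*Covariance.* The matrix Chernoff inequality (Tropp, 2012) gives $\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma$ once $n\gtrsim\lambda^{-1}\log(6d/\delta)$.

*Monte Carlo error.* An average of $N$ independent vectors in the unit ball has expected error at most $N^{-1/2}$. The bounded-differences inequality and a union bound show that all $n(n+1)$ estimates $\hat\phi_k(s)$ have error at most $n^{-1/2}$.

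For any function $e$, the quantity $\|\mathbb E[\phi e]\|_{\Sigma^+}$ is the $L_2$ norm of a projection of $e$, so it is at most $\|e\|_\infty$. The same holds empirically. The Monte Carlo error therefore changes the critic's constraint and objective by at most $B/\sqrt n\le\varepsilon_n$.

Let $\theta_k^\circ$ be the parameter that Assumption 3 provides for $\pi_k$. Its Bellman error is at most $2\zeta$. Its constraint value is thus at most $\sqrt2(2\zeta+\varepsilon_n)+\varepsilon_n\le\beta$, so it is feasible. Conversely, feasibility of $\theta_k$ implies
$$
\|\ell(\theta_k,\omega_k)\|_{\Sigma^+}\le\sqrt2(\beta+\varepsilon_n)+\varepsilon_n\le3\beta.
$$
Comparing the objective values of $\theta_k$ and $\theta_k^\circ$ gives
$$
f_k(s_0,\pi_k)-\varepsilon_n\le\hat\phi_k(s_0)^\top\theta_k\le J(\pi_k)+\zeta+\varepsilon_n.
$$
The output maximizes the middle term, which proves the second part of (9). ∎

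We work on the event of Lemma 3 from now on. It does not depend on any comparator.

### B.2 Proof of Theorem 2

Fix any policy $\pi$ with $C_\psi^\pi<\infty$, and let $u$ attain (3). The error $e_k=f_k-\mathcal T^{\pi_k}f_k$ lies in $\mathcal E$ by Theorem 1. Hence, by (9) and Cauchy–Schwarz,
$$
|\mu^\pi[e_k]|=\big|u^\top\mathbb E_{\mu^D}[\phi e_k]\big|\le3\beta\sqrt{C_\psi^\pi}.
$$
The flow equation $\rho^\pi=(1-\gamma)\delta_{s_0}+\gamma\mu^\pi P$ gives
$$
(1-\gamma)\big(J(\pi)-f_k(s_0,\pi_k)\big)=\rho^\pi[f_k(\cdot,\pi)-f_k(\cdot,\pi_k)]-\mu^\pi[e_k].
$$
Telescoping (8), with $D_0^\pi\le\sqrt d$ and $D^\pi_{\omega_{n+1}}\ge0$, shows that at every state
$$
\frac1n\sum_k\big(f_k(s,\pi)-f_k(s,\pi_k)\big)\le\frac{\sqrt d}{\eta n}+\frac{\eta B^2}2\le2B\sqrt{d/n}.
$$
Combining these displays with (9) yields
$$
J(\pi)-J(\hat\pi)\le\beta+\frac{2B\sqrt{d/n}+3\beta\sqrt{C_\psi^\pi}}{1-\gamma}.
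$$
For $\pi\in\Pi$, apply Corollary 1. Lemma 1 shows that $\Pi$ contains an optimal policy. ∎

### B.3 Proof of Theorem 3

**Step 1: an imagined continuation.** Fix $\bar\zeta>\zeta$ and a step size $0<\tau\le\bar\zeta/B^2$. Starting from $\tilde\omega_0=\omega_{n+1}$, define
$$
\tilde\pi_j=\pi_{\tilde\omega_j},\qquad \tilde\omega_{j+1}=\tilde\omega_j+\tau\tilde\theta_j,
$$
where Assumption 3 provides $\tilde\theta_j$ for $\tilde\pi_j$. This sequence is used only in the proof.

Let $\rho_s^\star$ be the state occupancy of an optimal policy $\pi^\star$ started at $s$. The performance-difference identity gives
$$
(1-\gamma)(V^\star-V^{\tilde\pi_j})(s)\le\rho_s^\star\big[f_{\tilde\theta_j}(\cdot,\pi^\star)-f_{\tilde\theta_j}(\cdot,\tilde\pi_j)\big]+2\zeta.
$$
Telescope (8) and use $D^{\pi^\star}_{\tilde\omega_0}\le3\sqrt n$. For every $s$ and $N$, writing $T=N\tau$, we obtain
$$
(1-\gamma)\,\tau\sum_{j<N}(V^\star-V^{\tilde\pi_j})(s)\le3\sqrt n+3\bar\zeta T.\tag{10}
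$$

**Step 2: a signed potential.** Suppose $N$ and $\pi\in\Pi$ satisfy
$$
J(\tilde\pi_j)\le J(\pi)\ \text{ for all }j<N,\qquad D^\pi_{\tilde\omega_N}\le\sqrt d.\tag{11}
$$
Put $L=1+\sqrt{C_\phi^\pi}$, which we may assume is finite. We claim that
$$
(1-\gamma)\big(J(\pi)-J(\hat\pi)\big)\le L\left(4\beta+2B\sqrt{d/n}+\frac{5B\bar\zeta T}{\sqrt n}\right).\tag{12}
$$

Let $u$ attain (1), and define the signed measures
$$
m=(\phi^\top u)\mu^D,\qquad \nu=(1-\gamma)\delta_{s_0}+\gamma mP.
$$
Then $\|m\|_1\le\sqrt{C_\phi^\pi}$ and $\|\nu\|_1\le L$. The constraint in (1) says that $m[f]=\nu[f(\cdot,\pi)]$ for all $f\in\mathcal F$. Thus, for $f\in\mathcal F$ and any policy $\pi'$,
$$
\nu[f(\cdot,\pi)-f(\cdot,\pi')]=m[R]-(1-\gamma)f(s_0,\pi')+m[f-\mathcal T^{\pi'}f].
$$
Taking $\pi'=\pi$ and $f$ within $\zeta$ of $Q^\pi$ gives $|m[R]-(1-\gamma)J(\pi)|\le2\zeta L$. Therefore
$$
\nu[f(\cdot,\pi)-f(\cdot,\pi')]\ge(1-\gamma)\big(J(\pi)-f(s_0,\pi')\big)-\big|m[f-\mathcal T^{\pi'}f]\big|-2\zeta L.\tag{13}
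$$

Set $\Lambda(\omega)=\nu[D_\omega^\pi]$. Inequality (8) is two-sided, so it can be integrated against $\nu$. For a real step, (9) and (13) give
$$
\Lambda(\omega_k)-\Lambda(\omega_{k+1})\ge\eta\Big((1-\gamma)\big(J(\pi)-J(\hat\pi)\big)-4L\beta\Big).
$$
Here we used $\beta+3\beta\sqrt{C_\phi^\pi}\le3L\beta$ and $2\zeta+\eta B^2/2\le\beta$.

For an imagined step, the Bellman error is at most $2\zeta$. By (11), we also have $f_{\tilde\theta_j}(s_0,\tilde\pi_j)\le J(\pi)+\zeta$. The right side of (13) is then at least $-4\zeta L$, so
$$
\Lambda(\tilde\omega_j)-\Lambda(\tilde\omega_{j+1})\ge-5\tau\bar\zeta L.
$$
Sum over all real and imagined steps. The left sides add up to $\Lambda(0)-\Lambda(\tilde\omega_N)$, which is at most $2L\sqrt d$ by Lemma 2 and (11). Dividing by $\eta n=\sqrt n/B$ proves (12).

**Step 3: choosing the comparator.** Suboptimality and $\Delta$ are both at most $2/(1-\gamma)$. We may therefore assume $\epsilon\le2/(1-\gamma)$, and the term $\zeta$ inside $\beta$ is absorbed by the last terms of (4) and (5).

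*Proof of (4).* The bound is trivial if $\zeta\ge(1-\gamma)\Delta/20$. Otherwise take $\bar\zeta\le(1-\gamma)\Delta/20$ and $T=20\sqrt n/((1-\gamma)\Delta)$. Set $\tau=T/N$ for a sufficiently large $N$. Since $Q^\star-Q^{\tilde\pi_j}=\gamma P(V^\star-V^{\tilde\pi_j})$, inequality (10) gives
$$
\|f_{\tilde\omega_N}-TQ^\star\|_\infty\le\sqrt n+\zeta T+\frac{3\sqrt n+3\bar\zeta T}{1-\gamma}\le\frac{4(\sqrt n+\bar\zeta T)}{1-\gamma}<\frac{T\Delta}2.
$$
Any $\pi\in\Pi_{\rm gr}$ that is greedy for $f_{\tilde\omega_N}$ is therefore optimal. It satisfies (11) by Lemma 2, and $C_\phi^\pi\le C_\star$. Apply (12) and let $\bar\zeta\downarrow\zeta$.

*Proof of (5).* The bound is trivial if $\zeta\ge(1-\gamma)\epsilon/6$. Otherwise take $\bar\zeta\le(1-\gamma)\epsilon/6$. Let $N$ be the first index with $J(\tilde\pi_N)\ge J^\star-\epsilon$. By (10) at $s_0$, this index exists and $T\le6\sqrt n/((1-\gamma)\epsilon)$. The policy $\pi=\tilde\pi_N$ satisfies (11), and $C_\phi^\pi\le C_\epsilon$. Apply (12) and let $\bar\zeta\downarrow\zeta$. ∎

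## C Proofs of Section 5

### C.1 Proof of Proposition 1

Write $Q^\pi=f_{\theta^\pi}$, and note that $Q^\pi\in\mathcal F_0$. Call $g,g'\in\Pi_{\rm gr}$ *adjacent* if (6) holds for some $c$ and $v$. The adjacency graph is connected. Indeed, a generic segment between two regular parameters crosses the distinct hyperplanes $(\phi(s,a)-\phi(s,a'))^\perp$ one at a time.

Fix an adjacent pair and put $h=\gamma Pc$. We show that
$$
\gamma(P^{g'}-P^g)\mathcal F_0\subseteq(I-\gamma P^\pi)\mathcal F_0\quad\text{for every }\pi\in\Pi.\tag{14}
$$
If $v^\top\theta^\pi=0$ for all $\pi\in\Pi$, then $g$ and $g'$ choose equivalent actions everywhere. The left side of (14) is then $\{0\}$.

Otherwise, $\pi\mapsto v^\top\theta^\pi$ is a nonzero rational function, so it is nonzero on a dense subset of the relative interior of $\Pi$. For such $\pi$ and small $t>0$, the policy $\pi_t=\pi+t(g'-g)$ belongs to $\Pi$, and
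$$
(I-\gamma P^{\pi_t})(Q^{\pi_t}-Q^\pi)=t(v^\top\theta^\pi)h.
$$
Hence $(I-\gamma P^{\pi_t})^{-1}h\in\mathcal F_0$. By continuity, $(I-\gamma P^\pi)^{-1}h\in\mathcal F_0$ for all $\pi\in\Pi$. The left side of (14) lies in the span of $h$, so (14) follows.

For any $\pi,\pi'\in\Pi$, the difference $\pi'-\pi$ is a linear combination of differences of adjacent policies. Thus (14) gives $(I-\gamma P^{\pi'})\mathcal F_0\subseteq(I-\gamma P^\pi)\mathcal F_0$, and symmetry gives equality. ∎

### C.2 Proof of Theorem 4

**Construction.** Call the LPN distribution *planted* and the uniform distribution *null*. We ignore the event $\sigma=0$, which has probability $2^{-k}$. The label $y$ is then uniform in both cases. Let $\nu_\pm$ be the law of $z$ given $y=\pm1$.

Set $\alpha=1/(4k)$. Let $b=0$ in the planted case and $b=1/2$ in the null case. Let $q(z)\in\mathbb R^p$ list the $p$ multilinear monomials of degree at most two, divided by $\sqrt p$. We use $d=p+3$ coordinates, with basis $e_1,\dots,e_p,e_+,e_-,e_\star$. The actions are $0$ and $1$, and $\bot$ is absorbing with zero features and rewards.

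| State and action | Feature | Reward | Next state |
|---|---|---|---|
| $(s_0,0)$ | $0$ | $0$ | $\bot$ |
| $(s_0,1)$ | $2e_+-e_-$ | $\alpha/4$ | uniform $z$ |
| $x_\pm$, either action | $e_\pm$ | $\alpha/4$ | $z\sim\nu_\pm$ |
| $(z,a)$ | $(a-1-2\alpha)e_\star+a\,q(z)$ | $b(a-1-2\alpha)$ | $\bot$ |
| $x_j$ for $1\le j\le p$, either action | $e_j$ | $0$ | $\bot$ |

The data uses action $0$. It puts mass $1/4$ on each of $x_\pm$ and mass $1/(2p)$ on each $x_j$. It can be simulated from the samples $(z,y)$ without knowing the case or the secret.

Dividing all features by $3$ makes their norms at most $1$ and gives $\lambda\ge1/(18d)$. Coverage is unchanged by this scaling, so we calculate with the table as written.

**Realizability.** In the planted case, every policy has $\theta^\pi=\frac\alpha4(e_++e_-)$. In the null case, $\theta^\pi=w_\pi(e_++e_-)+\frac12e_\star$, where
$$
w_\pi=\frac\alpha4+\frac14\big(\mathbb E_z\pi(1\mid z)-1-2\alpha\big)\in\Big[-\frac12,-\frac\alpha4\Big].
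$$
These parameters have norm at most $1$, and at most $3$ after scaling.

**Coverage.** In the null case, the greedy policy of $e_\star-e_+$ is optimal. It chooses action $0$ at $s_0$, so its coverage is $0$.

In the planted case, the signed measure $\bar\nu=2\nu_+-\nu_-$ has total mass $1$. Its density with respect to the uniform law is $1+\frac94(-1)^{\sigma^\top z}$. Since $\sigma^\top z$ is odd with probability $1/2$, there is an odd integer $t$ for which $Z=\{z:\sigma^\top z=t\}$ has probability at least $1/(2k)$.

Let $\pi$ choose action $1$ at $s_0$ and at all $z\notin Z$. On $Z$, let it choose action $0$ with probability
$$
\kappa=\frac{8\alpha}{5\Pr(Z)}\le\frac45.
$$
This policy is optimal. It lies in $\Pi$, being a mixture of two greedy policies whose score differences at $z$ are $1$ and $(\sigma^\top z-t)^2-\frac12$. Moreover,
$$
\bar\nu[\pi(1\mid\cdot)]=1+\tfrac54\kappa\Pr(Z)=1+2\alpha.
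$$
The vector $\chi=\bar\nu[\phi(\cdot,\pi)]$ therefore has zero $e_\star$ coordinate. It lies in the span of $e_1,\dots,e_p$ and has norm at most $\|\bar\nu\|_1\le3$.

Define $m(x_+)=1$, $m(x_-)=-1/2$ and $m(x_j)=\chi_j/4$. Then
$$
m[\phi-\gamma P^\pi\phi]=e_+-\tfrac12e_-=(1-\gamma)\phi(s_0,\pi).
$$
The features on the data are one-hot, so $m=(\phi^\top u)\mu^D$ for some $u$. Consequently,
$$
C_\phi^\pi\le\sum_x\frac{m(x)^2}{\mu^D(x)}\le5+\frac{9p}8\le2d.
$$

**Reduction.** At $s_0$, action $0$ is worth $0$. Action $1$ is worth $\alpha/4$ in the planted case and at most $-\alpha/4$ in the null case. For $\epsilon=\alpha/16$, an $\epsilon$-optimal policy must therefore choose action $1$ with probability at least $3/4$ in the planted case, and at most $1/4$ in the null case.

Run the supposed algorithm, sample its policy $k$ times at $s_0$, and take a majority vote. This distinguishes the two cases in time $\operatorname{poly}(k)$ with advantage at least $1/3-o(1)$, contradicting LPN. ∎

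### C.3 Proof of Proposition 2

Let $\gamma=1/2$ and $\theta\in\{1,-1/3\}$. At $s_0$, action $a\in\{\pm1\}$ has feature $a$, gives reward $a\theta$, and terminates. At a second state $x$, both actions have feature $1/4$, give reward $-1/4$, and lead to $s_0$. All data comes from $x$, so its law does not depend on $\theta$.

Both values of $\theta$ solve $\theta/4=-1/4+|\theta|/2$, so $Q^\star=\theta\phi$. Assumption 2 holds, with optimal action $a=\operatorname{sign}\theta$ at $s_0$. Writing $m=u/4$, the constraint in (1) reads $m(1/4-a/2)=a/2$. Hence $C_\phi^{\pi^\star}=m^2\in\{4,4/9\}$.

Suppose the algorithm's policy chooses $+1$ with overall probability $\kappa$. Its expected suboptimalities in the two MDPs are $2(1-\kappa)$ and $2\kappa/3$. The larger of these is at least $1/2$. ∎
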